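# Matching Lower Bounds for High-Dimensional Stein Variational Gradient Descent under $(L_0,L_1)$-Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein Variational Gradient Descent (SVGD) approximates a distribution $\pi\propto e^{-V}$ by descending the KL divergence. For $(L_0,L_1)$-smooth potentials satisfying a transport inequality and a growth condition, Sun, Karagulyan and Richtárik proved that $N$ iterations in the population limit reduce the Stein Fisher information to $O(L_1M\Delta/N)$. Here $\Delta$ bounds the initial KL divergence, and $M$ bounds their a priori estimate of the mean of $\|\nabla V\|$. In Euclidean optimization, clipping removes the analogue of the factor $L_1M$ from the leading term. We show that for SVGD in high dimension this factor is unavoidable.

We take $L_0=1$ and $L_1,\Delta\ge1$, and use scale mixtures of Gaussian kernels with kernel bound $B=1$. The algorithm may use momentum, a new kernel at each iteration, and step-sizes up to any given cap $\Gamma\geq 1$. For $1\le M\le L_1\Delta$ and $N\ge L_1\Delta/M$, every deterministic rule driven by the observed values of $\nabla V$ has worst-case error $\Omega(L_1M\Delta/N)$, already in dimension $O(\log(2N\Gamma L_1M))$. If $M=L_1\Delta$ and the dimension is also at least $2N$, a single problem forces error $\Omega(L_1^2\Delta^2/N)$ for all such schedules, even those chosen with full knowledge of the target.

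## 1 Introduction

Many tasks in Bayesian inference require samples from a density on $\mathbb R^d$ of the form
$$\pi(x)=Z^{-1}e^{-V(x)},$$
where the potential $V$ is known and $Z$ is not. Since $\pi$ minimizes $\mathrm{KL}(\cdot\mid\pi)$, sampling can be treated as optimization over probability measures. This view has brought many assumptions from optimization into sampling.

One of them is the $(L_0,L_1)$-smoothness of Zhang et al. (2020):
$$\|\nabla^2V(x)\|_{op}\le L_0+L_1\|\nabla V(x)\|.$$
It was introduced to explain the advantage of gradient clipping. A constant step-size has to accommodate the largest gradient on the initial sublevel set, whereas a clipped step-size only has to accommodate the current gradient. We ask whether this advantage survives when gradient descent is replaced by SVGD.

### 1.1 SVGD

SVGD is due to Liu and Wang (2016). For $L$-smooth potentials, Korba et al. (2020) proved a descent lemma in the population limit under a condition on the trajectory. Salim et al. (2022) replaced that condition by Talagrand's $\mathrm T_1$ inequality.

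Sun et al. (2022) extended the theory to $(L_0,L_1)$-smooth potentials. Their step-size is of order $1/(L_1C_0)$, where $C_0$ is an a priori bound on the mean of $\|\nabla V\|$ along the trajectory. In their main application $C_0$ grows linearly with the initial divergence $\Delta$, so the complexity is quadratic in $\Delta$.

There is reason to suspect that this quadratic dependence is an artifact of the constant step. Under a uniform upper bound on the curvature, Liu et al. (2026) recently showed that normalized steps turn a term $\Delta^2/N$ in the SVGD rate into $\Delta^2/N^2$. Clipping has the same effect on $(L_0,L_1)$-smooth functions on $\mathbb R^d$ (Koloskova et al., 2023), where the resulting rate is optimal (Liang and Luo, 2026).

The known limits on the speed of population SVGD are of a different kind. Duncan et al. (2023) and Korba et al. (2020) identify obstructions to exponential convergence. Chizat et al. (2026) study local rates of the continuous-time flow on the torus. Lower bounds under $(L_0,L_1)$-smoothness concern Euclidean methods (Zhang et al., 2020; Crawshaw and Liu, 2025; Liang and Luo, 2026). We know of no earlier lower bound matching the guarantee of Sun et al. (2022).

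### 1.2 Contributions

**Lower bounds.** We show that the bound of Sun et al. (2022) is tight jointly in $L_1$, $C_0$, $\Delta$ and $N$, in the range $1\le C_0\le L_1\Delta$ and under the conventions of Section 2. It remains tight if their algorithm is given clipping, momentum and adaptive bandwidths. Their step-size is also optimal up to a universal constant. Our bounds concern the best iterate, so they also apply to the average error over the iterates.

| Paper | Method | Smoothness | Error after $N$ steps |
|---|---|---|---|
| Koloskova et al. (2023) | clipped gradient descent | $(1,L_1)$ | $O(\Delta/N+L_1^2\Delta^2/N^2)$ |
| Liu et al. (2026) | normalized SVGD | $(1,0)$ | $O(\Delta/N+\Delta^2/N^2)$ |
| Sun et al. (2022) | constant-step SVGD | $(1,L_1)$, $C_0\le M$ | $O(L_1M\Delta/N)$ |
| Theorem 1 | every $\Gamma$-schedule, $d\ge2N$ | $(1,L_1)$, $C_0\le L_1\Delta$ | $\Omega(L_1^2\Delta^2/N)$ |
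| Theorem 2 | every score-driven $\Gamma$-rule | $(1,L_1)$, $C_0\le M\le L_1\Delta$ | $\Omega(\min\{M^2,L_1M\Delta/N\})$ |

*Table 1. The first row measures the squared gradient norm, with $\Delta$ the initial optimality gap. The other rows measure the Stein Fisher information, of the averaged iterate in the second row. Both lower bounds require the logarithmic dimension condition (5).*

**A reduction.** Both theorems follow from one construction, in which SVGD simulates a gradient method on an arbitrary bounded smooth function, with effective curvature of order $L_1M$.

The closest idea is in Liang and Luo (2026, Section 6). They add opposite linear terms to a smooth function, obtaining $(L_0,L_1)$-smooth summands whose average is the original function. Their summands are unbounded below, and they cancel exactly because they are evaluated at the same point. Here the opposite slopes must belong to one normalizable potential and fit within the KL budget. They can cancel only approximately, through the kernel, and the cancellation must last for the whole run.

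Chewi et al. (2023b) gave a different reduction from nonconvex optimization to sampling, for the unkernelized Fisher information. The Euclidean hard functions that we use are adapted from Carmon et al. (2020) and Chewi et al. (2023a).

### 1.3 Paper structure

Section 2 defines the algorithms and the problem class. Section 3 states the results, Section 4 gives examples, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Mathematical setting of the problem

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\langle x\rangle=(1+\|x\|^2)^{1/2}$, and $B(x,r)$ for a closed ball. The Wasserstein distance of order $p$ is $W_p$, and $\#$ denotes the pushforward. Since $\pi$ is the target, $\Pi$ stands for $3.14\ldots$. An integer $p\ge1$ is fixed throughout. Universal constants depend on no parameter, not even on $p$.

### 2.2 SVGD with general schedules

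Let $\mathcal K_d$ be the set of kernels
$$k(x,x')=\int_{[0,\infty)}e^{-s\|x-x'\|^2}\nu(\mathrm ds),\qquad \nu\ge0,\quad \int\nu(\mathrm ds)\le1,\quad 2d\int s\,\nu(\mathrm ds)\le1. \tag{1}$$
We call $k$ *normalized* if $k(x,x)=1$. Let $\mathcal H_0$ be the reproducing kernel Hilbert space of $k$, and let $\mathcal H=\mathcal H_0^d$.

The two integral conditions in (1) say that $\|k(x,\cdot)\|_{\mathcal H_0}\le1$ and $\|\nabla_xk(x,\cdot)\|_{\mathcal H}\le1$. This is Assumption $(\mathrm{ker},B)$ of Sun et al. (2022) with $B=1$. From $1-e^{-t}\le t$ and the reproducing property we also get, for $\psi\in\mathcal H$,
$$\|k(x,\cdot)-k(x',\cdot)\|_{\mathcal H_0}\le\|x-x'\|,\qquad \|\psi(x)\|\le\|\psi\|_{\mathcal H},\qquad \|\psi(x)-\psi(x')\|\le\|\psi\|_{\mathcal H}\|x-x'\|. \tag{2}$$

The SVGD direction and the Stein Fisher information are
$$g^k_\mu=\int\big[k(x,\cdot)\nabla V(x)-\nabla_xk(x,\cdot)\big]\mu(\mathrm dx),\qquad I^k_{\rm Stein}(\mu\mid\pi)=\|g^k_\mu\|_{\mathcal H}^2.$$

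**Definition 1.** A *$\Gamma$-schedule* consists of kernels $k_n\in\mathcal K_d$ and real numbers $(\gamma_{nj})_{0\le j\le n}$ with $\sum_j|\gamma_{nj}|\le\Gamma$ for each $n$. Starting from $\Phi_0=\mathrm{id}$, it generates
$$\mu_n=\Phi_n\#\mu_0,\qquad g_n=g^{k_n}_{\mu_n},\qquad \Phi_{n+1}=\Phi_n-\sum_{j=0}^n\gamma_{nj}\,g_j\circ\Phi_j. \tag{3}$$

Ordinary SVGD, $\mu_{n+1}=(\mathrm{id}-\gamma_ng_n)\#\mu_n$, is the case $\gamma_{nj}=0$ for $j<n$. The remaining coefficients allow momentum.

**Definition 2.** A *score-driven $\Gamma$-rule* is a deterministic procedure that produces a $\Gamma$-schedule. Its choices at step $n$ may depend on the parameters of the problem class, on $N$, on $\mu_0$, and on the restrictions of $\nabla V$ to the supports of $\mu_0,\dots,\mu_n$.

### 2.3 Assumptions

We use the assumptions of Sun et al. (2022), with $L_0=1$.

**Assumption $(1,L_1)$.** $V\in C^2(\mathbb R^d)$ and $\|\nabla^2V\|_{op}\le1+L_1\|\nabla V\|$ everywhere.

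**Assumption $(\mathrm T_p,\mathrm J)$.** For an increasing $\mathrm J:\mathbb R^+\to\mathbb R^+$, every $\mu$ with a finite $p$-th moment satisfies $W_p(\mu,\pi)\le \mathrm J(\mathrm{KL}(\mu\mid\pi))$.

**Assumption $(\mathrm{poly},\mathrm Q)$.** $\|\nabla V(x)\|\le \mathrm Q(\|x\|)$ for a polynomial $\mathrm Q$ of degree $p$ with nonnegative coefficients.

For $L_1,\Delta,M\ge1$, let $\mathcal C_d(L_1,\Delta,M)$ be the class of problems $(V,\mu_0)$ for which these assumptions hold, $\mu_0$ has a finite $p$-th moment, and
$$\mathrm{KL}(\mu_0\mid\pi)\le\Delta,\qquad C_0:=\mathrm Q\big(\mathrm J(\mathrm{KL}(\mu_0\mid\pi))+W_p(\pi,\delta_0)\big)\le M.$$

On this class, run ordinary SVGD with a fixed $k\in\mathcal K_d$ and $\gamma=1/(15L_1M)$. Theorem 1 of Sun et al. (2022), with $\alpha=2$, shows that step $n$ decreases the KL divergence by at least $\frac\gamma2I^k_{\rm Stein}(\mu_n\mid\pi)$. Their Lemmas 1 and 2 give $I^k_{\rm Stein}(\mu_0\mid\pi)\le(C_0+1)^2$. Hence
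$$\min_{n<N}I^k_{\rm Stein}(\mu_n\mid\pi)\le\min\Big\{4M^2,\ \frac{30L_1M\Delta}{N}\Big\}. \tag{4}$$
This is the bound that we match. Our lower bounds do not rely on it.

## 3 Main result

Throughout this section $L_1,\Delta,\Gamma\ge1$, $1\le M\le L_1\Delta$, $N\ge1$ is an integer, and
$$d\ge C\log(2N\Gamma L_1M), \tag{5}$$
where $C$ is a sufficiently large universal constant. The constants $c_0,c>0$ below are also universal.

We begin with the reduction. Define
$$\mathcal U_q(A)=\{U\in C^2(\mathbb R^q):\ 0\le U\le A,\ \|\nabla U\|\le1,\ \|\nabla^2U\|_{op}\le1\}.$$

**Proposition 1.** Assume (5). Let $A=L_1\Delta/M$ and $0<\eta\le1/2$. There exist an integer $q\ge d/2$, a compactly supported $\mu_0$, and potentials $V_U$ indexed by $U\in\mathcal U_q(A)$, with the following properties.

1. Each $(V_U,\mu_0)$ belongs to $\mathcal C_d(L_1,\Delta,M)$.
2. Every $\Gamma$-schedule determines real numbers $h_{nj}$, which depend only on its choices at steps $0,\dots,n$ and not on $U$. Put
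$$z_0=0,\qquad z_{n+1}=z_n-\sum_{j=0}^nh_{nj}\nabla U(z_j). \tag{6}$$
Then the iterates (3) for $V_U$ satisfy, for all $n<N$ and all normalized $k\in\mathcal K_d$,
$$I^k_{\rm Stein}(\mu_n\mid\pi)^{1/2}\ge c_0M\big(\|\nabla U(z_n)\|-\eta\big).$$
3. If $n<N$ and $U'\in\mathcal U_q(A)$ satisfies $\nabla U'=\nabla U$ on $B(z_n,\eta)$, then $\nabla V_{U'}=\nabla V_U$ on the support of $\mu_n$.

The proof, in Appendix A, has three ingredients.

First, the inequality $\|\nabla^2f\|_{op}\le L_1\|\nabla f\|$ is unchanged when $f$ is multiplied by a constant. We can therefore put a very small mass $w$ in a potential $f/w$. Its drift and its KL cost stay fixed as $w\to0$, while the repulsive term of SVGD vanishes.

Second, we divide this mass among the vertices of an $m$-dimensional cube. Even and odd vertices see opposite slopes of order $M$. Every kernel in $\mathcal K_d$ damps this pattern by a factor of at least $2^m$. SVGD barely acts on these slopes, yet they permit curvature of order $L_1M$ in the other coordinates, where we plant $U$.

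Third, the slope must be reversed without creating a critical point, since at a critical point the Hessian is bounded by $L_0$. We do this by rotating the slope in a plane.

**Theorem 1 (All schedules).** Let $M=L_1\Delta$. Assume (5) and $d\ge2N$. There is a problem in $\mathcal C_d(L_1,\Delta,L_1\Delta)$ on which every $\Gamma$-schedule satisfies
$$\min_{n<N}I^k_{\rm Stein}(\mu_n\mid\pi)\ge c\,\frac{L_1^2\Delta^2}{N}\qquad\text{for all normalized }k\in\mathcal K_d.$$

The problem is fixed before the schedule. Theorem 1 therefore covers random step-sizes, line searches over $[0,\Gamma]$, and schedules optimized for the given target. For score-driven rules, logarithmic dimension suffices and $M$ may vary freely in $[1,L_1\Delta]$.

**Theorem 2 (Logarithmic dimension).** Let $1\le M\le L_1\Delta$ and assume (5). For every score-driven $\Gamma$-rule there is a problem in $\mathcal C_d(L_1,\Delta,M)$ on which
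$$\min_{n<N}I^k_{\rm Stein}(\mu_n\mid\pi)\ge c\min\Big\{M^2,\ \frac{L_1M\Delta}{N}\Big\}\qquad\text{for all normalized }k\in\mathcal K_d.$$

Both theorems match (4) up to a universal constant.

**Corollary 1 (Complexity and step-size).** Let $1\le M\le L_1\Delta$.

1. Let $0<\varepsilon\le cM^2/2$ and $N=\lceil cL_1M\Delta/(2\varepsilon)\rceil$, and assume (5). For every score-driven $\Gamma$-rule there is a problem in $\mathcal C_d(L_1,\Delta,M)$ on which it needs at least $N$ iterations to reach $I^k_{\rm Stein}\le\varepsilon$ with a normalized $k\in\mathcal K_d$.
2. Let $0<\gamma\le\Gamma$ and $d\ge C\log(4\Gamma L_1^2\Delta)$, and let $k\in\mathcal K_d$ be normalized. Suppose that ordinary SVGD with kernel $k$ and step-size $\gamma$ satisfies
$$\mathrm{KL}(\mu_{n+1}\mid\pi)-\mathrm{KL}(\mu_n\mid\pi)\le-\tfrac\gamma2I^k_{\rm Stein}(\mu_n\mid\pi)$$
for all $n$ and all problems in $\mathcal C_d(L_1,\Delta,M)$. Then $\gamma\le2/(cL_1M)$.

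The theorems and the corollary are proved in Appendix B.

## 4 Examples

**Standard kernels.** The Gaussian kernel $e^{-\|x-x'\|^2/(2\sigma^2)}$ and the inverse multiquadric kernel $(1+\|x-x'\|^2/\sigma^2)^{-1/2}$ both have $\int s\,\nu(\mathrm ds)=1/(2\sigma^2)$. They are normalized members of $\mathcal K_d$ when $\sigma^2\ge d$. A narrower kernel belongs to $\mathcal K_d$ after multiplication by $\sigma^2/d$. It may thus be used for the updates, with the factor $d/\sigma^2$ absorbed into $\Gamma$.

**Clipping.** Suppose that $V$ is $L$-smooth, and take $\gamma_n=\min\{1/(4+2L),\,1/(2\|g_n\|_{\mathcal H})\}$ with a fixed kernel. Proposition 1 of Sun et al. (2022) gives $\sum_n\gamma_n\|g_n\|^2_{\mathcal H}\le2\Delta$. The best iterate then has error at most
$$\frac{(8+4L)\Delta}{N}+\frac{16\Delta^2}{N^2}.$$
Under $(1,1)$-smoothness, no clipping rule has a guarantee of this form, even with a prefactor polynomial in $d$. Indeed, fix $\Gamma$ and take $\Delta=M=N$ in Theorem 2. The error is at least $cN$, whereas $\Delta/N+\Delta^2/N^2=2$, and (5) allows $N$ to be exponential in $d$.

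**The factor $(pd)^{p+1}$.** Sun et al. (2022, Theorem 2) obtain this factor from two estimates. The initial divergence of a standard Gaussian is of order at most $(pd)^{(p+1)/2}$, and their bound on $C_0$ is linear in that divergence. Take $L_1=1$ and $\Delta=M=(pd)^{(p+1)/2}$. For fixed $p,\Gamma,\varepsilon$ and large $d$, Corollary 1 gives the lower bound $\Omega((pd)^{p+1}/\varepsilon)$ in dimension $d$ itself. So an analysis that uses only bounds on $L_0$, $L_1$, $C_0$ and the initial divergence cannot lower the exponent. Our $\mu_0$ is not Gaussian, and an argument that uses more about the Gaussian start is not excluded.

## 5 Conclusion and Future work

Within the ranges of Theorems 1 and 2, the constant step-size of Sun et al. (2022) is worst-case optimal for population SVGD up to a universal constant. Clipping works in Euclidean space because a small gradient certifies small curvature. A small Stein Fisher information certifies nothing of the kind, since large scores can cancel under the kernel.

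Our results do not cover fixed dimension with $N\to\infty$, non-radial kernels, or the discrepancy of a mixture of iterates. They also leave open whether (4) is tight for $M\gg L_1\Delta$. The hard problems put a very small mass in a very steep region, so they give no bound for a moderate number of particles. Finally, the fixed-dimensional hard functions of Zhou et al. (2026) might extend Theorem 2 to randomized rules that observe values of $V$. We have not proved such an extension.

# Appendix

Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.

## A Proof of Proposition 1

The four lemmas stated here are proved in Appendix C. Set
$$\Lambda=N\Gamma L_1M,\qquad m=\lceil2\log_2(2\Lambda)\rceil\ge2,\qquad q=d-m-2.$$
Write $x=(v,y,z)\in\mathbb R^2\times\mathbb R^m\times\mathbb R^q$, so that $x_1=v_1$. For a vertex $\omega\in\{-2,2\}^m$, define its parity and its cell by
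$$\epsilon_\omega=\prod_i\operatorname{sign}\omega_i,\qquad D_\omega=\{x:\ \|v\|^2+\|y-\omega\|^2<1,\ \|z\|<2\Lambda\}.$$

### A.1 A ramp with reversed slopes

**Lemma 1.** There are universal constants $C_*\ge1$ and $c_*\le4$, and a compact set $E$ independent of $U$, such that each $U\in\mathcal U_q(A)$ admits a nonnegative $F\in C^2(\mathbb R^d)$ with the following properties.

- (a) $\|\nabla F\|\le C_*$ and $\|\nabla^2F\|_{op}\le C_*\|\nabla F\|$.
- (b) $\|\nabla F\|\ge1/C_*$ on $E$, and $\partial_1F\ge\|\nabla F\|/2$ outside $E$.
- (c) $F(x)+\|\nabla F(x)\|\le C_*e^{x_1+A}$.
- (d) $F(x)=c_*+\epsilon_\omega v_1+U(z)$ on $D_\omega$.

Put $a=4C_*/L_1$, $b=M/(100C_*)$, and
$$f(x)=ab\,F(x/a),\qquad \xi_0^\omega=a\,(0,0,\omega,0).$$
Since $ab=M/(25L_1)$ and $A\ge1$,
$$\|\nabla f\|\le\frac M{100},\qquad \|\nabla^2f\|_{op}\le\frac{L_1}4\|\nabla f\|,\qquad f(\xi_0^\omega)\le ab(4+A)\le\frac\Delta5. \tag{7}$$
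As $a\le4C_*$, we can choose the universal constant in (5) so that
$$q\ge d/2,\qquad d\ge a^2(8m+2). \tag{8}$$

### A.2 The target and the initial distribution

Let $\tau=(4p)^{-p}$, and let $\rho$ be the probability density proportional to $\langle x\rangle^{-2d}$. Fix $r_0$ large and $\kappa>0$ small so that
$$\int_{B(0,r_0)}e^{-\kappa\langle x\rangle^p}\rho(x)\,\mathrm dx\ge e^{-\tau}. \tag{9}$$

The last parameter is a large length $\ell$. From now on, $o(\cdot)$ and $O(\cdot)$ refer to $\ell\to\infty$ with all previous parameters fixed. They are uniform in $U$, in the schedule and in the kernel.

Set $x^*=\ell^2e_1$ and $w=\Delta/(4\kappa\ell^p)$. Define $V=V_U=V_0+P$, where
$$V_0(x)=\kappa\langle x/\ell\rangle^p+2d\log\langle x/\ell\rangle,\qquad P(x)=w^{-1}\chi(\ell-x_1/\ell)\,f(x-x^*).$$
Thus $P\ge0$, with $P=0$ for $x_1\le\ell^2-2\ell$ and $P=w^{-1}f(\cdot-x^*)$ for $x_1\ge\ell^2-\ell$.

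The *bulk* $\mu^{\rm b}$ is $\pi$ conditioned on $B(0,r_0\ell)$. The *cloud* $\mu^{\rm c}$ is the uniform distribution on the union of the balls $B_\omega=B(x^*+\xi_0^\omega,1/\ell)$. Let
$$\mu_0=(1-w)\mu^{\rm b}+w\mu^{\rm c}.$$
For large $\ell$ we have $w<1$, the balls $B_\omega$ are disjoint, and $P=0$ on $B(0,2r_0\ell)$. In particular $\mu_0$ does not depend on $U$.

**Lemma 2.** For all large $\ell$, $(V_U,\mu_0)\in\mathcal C_d(L_1,\Delta,M)$ for every $U\in\mathcal U_q(A)$.

### A.3 The dynamics

Given a $\Gamma$-schedule, consider the following system of $2^m$ points, which has no repulsive term:
$$\bar g^k_n=2^{-m}\sum_\omega k(\xi_n^\omega,\cdot)\nabla f(\xi_n^\omega),\qquad \xi_{n+1}^\omega=\xi_n^\omega-\sum_{j=0}^n\gamma_{nj}\,\bar g_j^{k_j}(\xi_j^\omega). \tag{10}$$

**Lemma 3.** For $n\le N$ we have $\xi_n^\omega=a(\epsilon_\omega u_n,0,\omega,z_n)$, with $|u_n|\le1/2$ and $\|z_n\|\le\Lambda$. The points $z_n$ obey (6), with coefficients as described in Proposition 1. For every normalized $k\in\mathcal K_d$,
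$$\|\bar g_n^k\|_{\mathcal H}\ge\tfrac b2\|\nabla U(z_n)\|.$$

**Lemma 4.** For $n\le N$ and large $\ell$, $\sup_x\|\Phi_n(x)-x\|\le3\Lambda$. Moreover,
$$\max_\omega\sup_{x\in B_\omega}\|\Phi_n(x)-x^*-\xi_n^\omega\|=o(1),\qquad \sup_{k\in\mathcal K_d}\|g^k_{\mu_n}-\bar g_n^k(\cdot-x^*)\|_{\mathcal H}=o(1).$$

Choose $\ell$ so large that Lemma 2 applies, $r_0\ell>3\Lambda$, and the two errors in Lemma 4 are smaller than $a\eta$ and $b\eta/2$ respectively.

Statement 1 of the proposition is Lemma 2. Translations preserve the norm of $\mathcal H$, so statement 2 follows from Lemmas 3 and 4 with $c_0=1/(200C_*)$.

For statement 3, note that $\operatorname{supp}\mu_n=\Phi_n(\operatorname{supp}\mu_0)$, because $\Phi_n$ is continuous and $\operatorname{supp}\mu_0$ is compact. The image of the bulk lies in the interior of $B(0,2r_0\ell)$, where $V_U=V_0$. If $x\in\Phi_n(B_\omega)$, then $(x-x^*)/a$ is at distance less than $\eta\le1/2$ from $\xi_n^\omega/a$. This point therefore lies in $D_\omega$, and its last component $z$ lies in $B(z_n,\eta)$. By Lemma 1(d),
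$$\nabla V_U(x)=\nabla V_0(x)+w^{-1}b\,(\epsilon_\omega,0,0,\nabla U(z)).$$
The same formula holds for $U'$, which proves statement 3. ∎

## B Complexity results

Superscripts denote the coordinates of $z\in\mathbb R^q$.

### B.1 Proof of Theorem 1

Here $A=1$ and $q\ge N$. We use a version of the chain function of Carmon et al. (2020). Let $\Psi(t)=1-\chi(2t)$ and $\Theta(t)=1/(1+e^{-t})$. With the convention $z^0=1$, set
$$H(z)=\sum_{i=1}^N\big[\Psi(-z^{i-1})\Theta(-z^i)-\Psi(z^{i-1})\Theta(z^i)\big].$$
We have $|H|\le N$. The partial derivatives of $H$ are universally bounded, and its Hessian is tridiagonal with universally bounded entries. Hence $\|\nabla H\|\le C_H\sqrt N$ and $\|\nabla^2H\|_{op}\le C_H$ for a universal $C_H\ge2$. It follows that
$$U(z)=\frac{N+H(\sqrt N z)}{C_HN}\in\mathcal U_q(1).$$

The function $\Psi$ vanishes near $0$. So if $z^i=0$ for all $i>n$, then $\partial_iH(z)=0$ for all $i>n+1$. By induction, every sequence (6) has $z_n^i=0$ for $i>n$. In particular $z_n^N=0$ for $n<N$.

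Now let $z$ be any point with $z^N=0$, and let $j\ge1$ be the first index with $|z^j|<1$. Then $|z^{j-1}|\ge1$, so the $j$-th summand of $H$ has derivative $-\Theta'(z^j)\le-\Theta'(1)<-1/6$ in $z^j$. Every summand is nonincreasing in each coordinate, and therefore $\|\nabla H(z)\|\ge1/6$.

Consequently $\|\nabla U(z_n)\|\ge1/(6C_H\sqrt N)$ for all $n<N$ and all schedules. Proposition 1 with $\eta=1/(12C_H\sqrt N)$ gives
$$I^k_{\rm Stein}(\mu_n\mid\pi)\ge\frac{c_0^2L_1^2\Delta^2}{144\,C_H^2N}.\qquad∎$$

### B.2 Proof of Theorem 2

We use a one-dimensional resisting oracle, in the spirit of Chewi et al. (2023a). Let $\delta=\min\{1,\sqrt{A/(8N)}\}$, and apply Proposition 1 with $\eta=\delta/2$.

Let $\Sigma\subset\mathbb R$ be a nonempty set of at most $N$ points. Convolve
$$t\mapsto\min\{1,(3-\operatorname{dist}(t,\Sigma)/\delta)_+\}$$
with a smooth probability density supported in $[-\delta,\delta]$, and call the result $\psi_\Sigma$. This function takes values in $[0,1]$ and is $1/\delta$-Lipschitz. It equals $1$ within distance $\delta$ of $\Sigma$ and vanishes beyond distance $4\delta$. Define
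$$U_\Sigma(z)=\delta\int_{z^1}^\infty\psi_\Sigma(t)\,\mathrm dt.$$
Then $0\le U_\Sigma\le8N\delta^2\le A$, so $U_\Sigma\in\mathcal U_q(A)$. Also $\nabla U_\Sigma(z)=-\delta e_1$ whenever $\operatorname{dist}(z^1,\Sigma)\le\delta$.

We construct $z_0,\dots,z_{N-1}$ so that, with $\Sigma_n=\{z_0^1,\dots,z_n^1\}$, the run of the rule on $U_{\Sigma_n}$ has $z_0,\dots,z_n$ as the first points of (6). For $n=0$, take $z_0=0$.

Suppose this holds for some $n<N-1$, and let $z_{n+1}$ be the next point of that run. The gradients of $U_{\Sigma_n}$ and $U_{\Sigma_{n+1}}$ agree on $B(z_j,\eta)$ for every $j\le n$. By statement 3 of Proposition 1, the gradients of the two potentials agree on the supports of the iterates $\mu_0,\dots,\mu_n$ of the first run. The rule is deterministic, so induction on $j\le n$ shows that both runs have the same $\mu_j$, the same choices at step $j$, and the same $g_j$. They therefore share the coefficients $h_{ij}$ for $i\le n$, and hence the points $z_0,\dots,z_{n+1}$. This completes the construction.

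For $U=U_{\Sigma_{N-1}}$ we have $\|\nabla U(z_n)\|=\delta$ for all $n<N$. Hence
$$I^k_{\rm Stein}(\mu_n\mid\pi)\ge\frac{c_0^2M^2\delta^2}4=\frac{c_0^2}{4}\min\Big\{M^2,\frac{L_1M\Delta}{8N}\Big\}.\qquad∎$$

### B.3 Proof of Corollary 1

For the first statement, put $t=cL_1M\Delta/\varepsilon$. Since $M\le L_1\Delta$, we have $t\ge2$, so $N=\lceil t/2\rceil<t$. The lower bound of Theorem 2 then exceeds $\varepsilon$.

For the second statement, take $N=\lceil L_1\Delta/M\rceil\le2L_1\Delta/M$, so that (5) holds. Summing the descent inequality on the problem given by Theorem 2 yields
$$\frac{cL_1M\Delta}N\le\min_{n<N}I^k_{\rm Stein}(\mu_n\mid\pi)\le\frac{2\Delta}{\gamma N}.\qquad∎$$

## C Proofs of the lemmas

### C.1 Proof of Lemma 1

Define the angle
$$\vartheta(x)=\Pi\,\chi\Big(\frac{\|z\|^2}{4\Lambda^2}\Big)\sum_{\omega:\ \epsilon_\omega=-1}\chi\big(\|v\|^2+\|y-\omega\|^2\big).$$
Let $E$ be its support. This set is compact, and $\|v\|\le\sqrt2$ on it. Distinct vertices are at distance at least $4$, so the summands have disjoint supports.

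In any dimension, the function $\zeta\mapsto\chi(\|\zeta\|^2)$ has gradient $2\chi'\zeta$ and Hessian $2\chi'I+4\chi''\zeta\zeta^\top$, and both vanish for $\|\zeta\|^2>2$. Since $\Lambda\ge1$, it follows that $\|\nabla\vartheta\|$ and $\|\nabla^2\vartheta\|_{op}$ are universally bounded. Set
$$\phi(x)=v_1\cos\vartheta(x)+v_2\sin\vartheta(x)+2+U(z).$$
Outside $E$ we have $\nabla\phi=(1,0,0,\nabla U)$. Since $v$ is bounded on $E$, both $\|\nabla\phi\|$ and $\|\nabla^2\phi\|_{op}$ are universally bounded on $\mathbb R^d$.

We claim that $\|\nabla\phi\|$ is also bounded below by a universal positive constant. This is clear outside $E$. On $E$, write $\nabla_v\vartheta=\lambda v$ with $\lambda$ a scalar, which is possible because $\vartheta$ depends on $v$ only through $\|v\|^2$. Let $v^\perp=(-v_2,v_1)$ and $G=\lambda v(v^\perp)^\top$. Differentiation gives
$$\nabla_v\phi=(I-G)(\cos\vartheta,\sin\vartheta)^\top.$$
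Since $G^2=0$, the inverse of $I-G$ is $I+G$. Therefore
$$1=\|(I+G)\nabla_v\phi\|\le(1+\sqrt2\|\nabla\vartheta\|)\,\|\nabla_v\phi\|,$$
which proves the claim.

Finally let
$$S(t)=\int_{-\infty}^t\frac{\mathrm ds}{\cosh(\min\{s,0\})},\qquad F=S\circ\phi.$$
The function $S$ is positive and $C^2$. It satisfies $0<S'\le1$, $|S''|\le S'$ and $\max\{S(t),S'(t)\}\le2e^t$, and $S'=1$ on $[0,\infty)$. We check the four properties.

(a) We have $\nabla F=S'(\phi)\nabla\phi$ and $\|\nabla^2F\|_{op}\le S'(\phi)(\|\nabla\phi\|^2+\|\nabla^2\phi\|_{op})$. Now use the upper and lower bounds on the derivatives of $\phi$.

(b) On $E$ we have $\phi\ge2-\sqrt2>0$, so $\nabla F=\nabla\phi$. Outside $E$, $\nabla F=S'(\phi)(1,0,0,\nabla U)$ with $\|\nabla U\|\le1$.

(c) This follows from $\phi\le x_1+A+5$.

(d) On $D_\omega$, the angle is $0$ if $\epsilon_\omega=1$ and $\Pi$ otherwise. Hence $\phi=\epsilon_\omega v_1+2+U>0$ there, and (d) holds with $c_*=S(0)+2\le4$. ∎

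### C.2 Proof of Lemma 2

We first record the behavior of the two parts of $V$. For $\ell=1$,
$$\nabla V_0(x)=(\kappa p\langle x\rangle^{p-2}+2d\langle x\rangle^{-2})\,x.$$
In that case the Hessian is bounded by a constant times $1+\langle x\rangle^{p-2}$, and hence by a constant times $1+\|\nabla V_0\|$. After rescaling, $\nabla V_0(x)$ is still a positive multiple of $x$, and
$$\|\nabla V_0(x)\|\le\frac{\kappa p\langle x/\ell\rangle^{p-1}+d}{\ell},\qquad \|\nabla^2V_0\|_{op}\le o(1)\,(1+\|\nabla V_0\|). \tag{11}$$
By Lemma 1(a) and (c),
$$\|\nabla P\|+\|\nabla^2P\|_{op}=O(\ell^pe^{-\ell/a})=o(1)\qquad\text{on }\{x_1\le\ell^2-\ell\}. \tag{12}$$

**Smoothness.** We claim that $\|\nabla P\|\le2\|\nabla V\|+o(1)$ everywhere. There are three cases.

- If $x_1\le\ell^2-\ell$, this follows from (12).
- If $x\in x^*+aE$, then $\|\nabla P\|\ge b/(wC_*)$, which is of order $\ell^p$, while $\|\nabla V_0\|=O(\ell^{p-2})$.
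- At all other points $x_1>0$, so $\partial_1V_0\ge0$. Lemma 1(b) gives $\|\nabla V\|\ge\partial_1P\ge\|\nabla P\|/2$.

The claim implies $\|\nabla V_0\|\le3\|\nabla V\|+o(1)$. Combining (7), (11) and (12), we obtain for large $\ell$
$$\|\nabla^2V\|_{op}\le o(1)+\Big(\frac{L_1}2+o(1)\Big)\|\nabla V\|\le1+L_1\|\nabla V\|.$$

**Polynomial growth.** If $x_1\ge\ell^2-\ell$ and $\ell$ is large, then $\|x/\ell\|^p\ge\ell^p/2$. In that region
$$\|\nabla P\|\le\frac M{100w}\le\frac{8M\kappa}{100\Delta}\|x/\ell\|^p.$$
Elsewhere $\|\nabla P\|=o(1)$. By (11), $\|\nabla V_0\|\le o(1)(1+\|x/\ell\|^p)$. So Assumption $(\mathrm{poly},\mathrm Q)$ holds for large $\ell$ with
$$\mathrm Q(r)=\frac12+\frac{9M\kappa}{100\Delta}\Big(\frac r\ell\Big)^p.$$

**Transport inequality.** Let $Z_*=\int\langle x/\ell\rangle^{-2d}\mathrm dx=O(\ell^d)$. Since $P\ge0$ everywhere and $P=0$ on $B(0,r_0\ell)$, (9) gives
$$e^{-\tau}Z_*\le\int_{B(0,r_0\ell)}e^{-V}\le Z\le Z_*.$$
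Consequently
$$\pi(B(0,r_0\ell))\ge e^{-\tau},\qquad \int e^{\kappa\|x/\ell\|^p}\pi(\mathrm dx)\le Z_*/Z\le e^\tau. \tag{13}$$
The Donsker–Varadhan inequality $\int\psi\,\mathrm d\mu\le\mathrm{KL}(\mu\mid\pi)+\log\int e^\psi\mathrm d\pi$, with $\psi=\kappa\|x/\ell\|^p$, now yields
$$W_p(\mu,\delta_0)\le\ell\kappa^{-1/p}(\mathrm{KL}(\mu\mid\pi)+\tau)^{1/p}.$$
Apply this to $\mu$ and to $\pi$, and use the triangle inequality. Assumption $(\mathrm T_p,\mathrm J)$ follows with
$$\mathrm J(r)=\ell\kappa^{-1/p}\big((r+\tau)^{1/p}+\tau^{1/p}\big).$$

**Initial divergence.** By (13), $\mathrm{KL}(\mu^{\rm b}\mid\pi)\le\tau\le1/4$. Both $Z$ and the density of $\mu^{\rm c}$ are $O(\ell^d)$, so
$$\mathrm{KL}(\mu^{\rm c}\mid\pi)\le\sup_{\operatorname{supp}\mu^{\rm c}}V+O(\log\ell).$$
On this support $wV_0=\Delta/4+o(1)$, and $wP\le\Delta/5+o(1)$ by (7). Since $w\log\ell\to0$, convexity of the KL divergence gives, for large $\ell$,
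$$\mathrm{KL}(\mu_0\mid\pi)\le\frac14+\frac\Delta4+\frac\Delta5+o(1)\le\Delta.$$

**The constant $C_0$.** Using $\tau^{1/p}=1/(4p)$ and $\Delta\ge1$, we get
$$\mathrm J(\Delta)+W_p(\pi,\delta_0)\le\ell\,(2\Delta/\kappa)^{1/p}(1+1/p).$$
Hence $C_0\le\frac12+\frac{18e}{100}M\le M$. ∎

**Remark.** Our function $\mathrm J$ has $\mathrm J(0)>0$, which the definition in Sun et al. (2022) permits. One can instead use their preferred choice $\mathrm J(r)=\lambda_{BV}(r^{1/p}+(r/2)^{1/(2p)})$. By (13), Corollary 2.3 of Bolley and Villani (2005) gives this inequality with $\lambda_{BV}\le2\ell(2/\kappa)^{1/p}$. The same computation then gives $C_0\le5^pM$.

### C.3 Proof of Lemma 3

Let $Y$ be binomial with parameters $(m,1/2)$. For $u\in\mathbb R$, put $R=a^2(16Y+4u^2\mathbf 1_{\{Y\text{ odd}\}})$. For a kernel $k\in\mathcal K_d$ with mixing measure $\nu$, define
$$\alpha(k,u)=\mathbb E\int e^{-sR}\nu(\mathrm ds),\qquad \beta(k,u)=\mathbb E\Big[(-1)^Y\int e^{-sR}\nu(\mathrm ds)\Big].$$
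Clearly $0\le\alpha\le1$. The binomial theorem gives the cancellation on which the construction rests:
$$\beta(k,0)=\int\Big(\frac{1-e^{-16sa^2}}2\Big)^m\nu(\mathrm ds)\in[0,2^{-m}].$$
By (1) and (8), $|\beta(k,u)-\beta(k,0)|\le4a^2u^2/(2d)\le u^2$. Therefore
$$|\beta(k,u)|\le2^{-m}+u^2. \tag{14}$$
If $k$ is normalized and $|u|\le1$, then (1) and (8) also give
$$\alpha(k,u)\ge1-\frac{\mathbb ER}{2d}\ge1-\frac{a^2(8m+2)}{2d}\ge\frac12. \tag{15}$$

We prove by induction that $\xi_n^\omega$ has the stated form, with $|u_n|\le2^{-m/2}\le1/2$ and $\|z_n\|\le\Lambda$. This holds at $n=0$ with $u_0=0$ and $z_0=0$.

Assume it for all $j\le n$, where $n<N$. Then $\xi_j^\omega/a\in D_\omega$, so
$$\nabla f(\xi_j^\omega)=b\,(\epsilon_\omega,0,0,\nabla U(z_j)).$$
Fix $\omega$, and let $\omega'$ be a uniformly random vertex. The number of coordinates in which they differ has the law of $Y$. In terms of this number, $\epsilon_\omega\epsilon_{\omega'}=(-1)^Y$ and $\|\xi_j^\omega-\xi_j^{\omega'}\|^2=R$, with $u=u_j$. It follows that
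$$\bar g_j^k(\xi_j^\omega)=b\,\big(\epsilon_\omega\beta(k,u_j),\,0,\,0,\,\alpha(k,u_j)\nabla U(z_j)\big).$$
Thus (10) preserves the form of the configuration, and (6) holds, with
$$u_{n+1}=u_n-\frac ba\sum_{j\le n}\gamma_{nj}\beta(k_j,u_j),\qquad h_{nj}=\frac ba\gamma_{nj}\alpha(k_j,u_j).$$
Neither formula involves $U$ or choices made after step $n$.

We have $b/a\le L_1M$ and $2\Lambda\le2^{m/2}$. Summing the increments and using (14),
$$|u_{n+1}|\le N\Gamma L_1M\cdot2\cdot2^{-m}\le2^{-m/2},\qquad \|z_{n+1}\|\le N\Gamma L_1M=\Lambda.$$
This completes the induction.

Finally, keeping only the last $q$ components of $\bar g_n^k$ gives
$$\|\bar g_n^k\|^2_{\mathcal H}\ge b^2\|\nabla U(z_n)\|^2\Big\|2^{-m}\sum_\omega k(\xi_n^\omega,\cdot)\Big\|_{\mathcal H_0}^2=b^2\|\nabla U(z_n)\|^2\alpha(k,u_n).$$
For normalized $k$, the lemma follows from (15). ∎

### C.4 Proof of Lemma 4

**Bounded displacement.** By (11) and the definition of $P$,
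$$\begin{aligned}\|\nabla V\|&=o(1)&&\text{within distance }3\Lambda\text{ of }\operatorname{supp}\mu^{\rm b},\\ \|w\nabla V-\nabla f(\cdot-x^*)\|&=o(1)&&\text{within distance }3\Lambda\text{ of }\operatorname{supp}\mu^{\rm c}.\end{aligned} \tag{16}$$
If $\Phi_j$ moves no point by more than $3\Lambda$, then for large $\ell$
$$\|g_j\|_{\mathcal H}\le1+\int\|\nabla V\|\,\mathrm d\mu_j\le1+\frac M{100}+o(1)\le3M.$$
By (2), (3) and induction, $\sup_x\|\Phi_n(x)-x\|\le3n\Gamma M\le3\Lambda$ for all $n\le N$.

**The bulk exerts no force in the limit.** Its potential term is $o(1)$ by (16). To bound its repulsive term, let $r=\|x-x'\|$ and note that
$$\sum_i\partial_{x_i}\partial_{x_i'}k(x,x')=\int(2sd-4s^2r^2)e^{-sr^2}\nu(\mathrm ds)\le\min\{1,d/r^2\}.$$
For independent $X,X'\sim\mu^{\rm b}$, the reproducing property and the displacement bound give
$$\Big\|\int\nabla_xk(x,\cdot)\,(\Phi_n\#\mu^{\rm b})(\mathrm dx)\Big\|^2_{\mathcal H}\le\mathbb E\min\Big\{1,\frac d{(\|X-X'\|-6\Lambda)_+^2}\Big\}.$$
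The vector $X/\ell$ has a density that does not depend on $\ell$. By dominated convergence, the right side is $o(1)$.

The repulsive term of the cloud has norm at most $w=o(1)$. Using (16) once more, we obtain
$$\Big\|g^k_{\mu_n}-\int k(\Phi_n(x),\cdot)\,\nabla f(\Phi_n(x)-x^*)\,\mu^{\rm c}(\mathrm dx)\Big\|_{\mathcal H}\le\theta_\ell, \tag{17}$$
where $\theta_\ell\to0$ does not depend on $n\le N$, $k$, $U$ or the schedule.

**The cloud follows the finite system.** Let
$$e_n=\max_{j\le n}\max_\omega\sup_{x\in B_\omega}\|\Phi_j(x)-x^*-\xi_j^\omega\|,$$
so that $e_0=1/\ell$. By (2) and (7), the map $x\mapsto k(x,\cdot)\nabla f(x-x^*)$ is $L_1M$-Lipschitz from $\mathbb R^d$ to $\mathcal H$. Each ball $B_\omega$ has $\mu^{\rm c}$-mass $2^{-m}$, so (17) implies
$$\|g^k_{\mu_n}-\bar g_n^k(\cdot-x^*)\|_{\mathcal H}\le\theta_\ell+L_1Me_n. \tag{18}$$

Since $\|\bar g_j^k\|_{\mathcal H}\le M$, the field $\bar g_j^k$ is $M$-Lipschitz by (2). Hence, for $x\in B_\omega$ and $j\le n$,
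$$\|g_j(\Phi_j(x))-\bar g_j^{k_j}(\xi_j^\omega)\|\le\theta_\ell+2L_1Me_n.$$
Subtracting (10) from (3) gives $e_{n+1}\le(1+2\Gamma L_1M)e_n+\Gamma\theta_\ell$. Therefore
$$e_N\le(1+2\Gamma L_1M)^N\big(\ell^{-1}+N\Gamma\theta_\ell\big)=o(1).$$
Together with (18), this proves the lemma. ∎
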